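\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sd}{sd}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title[Optimization Error of Mixed Residual Methods]
{Optimization Error of Mixed Residual Methods: Exponential Separation from the Deep Ritz and Deep Galerkin Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{MIM, optimization error, stochastic gradient descent, elliptic equations, lower bounds}
\subjclass[2020]{65N12, 65N15, 68T07, 68Q17}

\begin{abstract}
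We prove that the deep mixed residual method (MIM) can be trained exponentially faster than both the deep Ritz method (DRM) and the deep Galerkin method (DGM). The equation is $-\Delta u+\omega u=f$ with Dirichlet, Neumann or Robin conditions, and the squared balance residual of MIM is weighted by $1/\omega$. We first bound the total error of MIM after finitely many stochastic gradient steps, with no smoothness assumption on $\omega$ or $f$. We then construct smooth problems on the unit ball of $\R^d$ on which MIM reaches accuracy $\epsilon$ in $d^C\log(2/\epsilon)$ steps. On the same network, DRM needs $d^{-C}\epsilon^{-2}$ samples and DGM needs more than $d^d$ steps. In a statistical query model, the bound for DGM holds for every architecture and every optimizer, although a small network solves the problem. An exponential separation from DRM also holds for every analytic problem on the ball with homogeneous boundary data and nonconstant $f/\omega$.
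\end{abstract}
\maketitle

\section{Introduction}

Neural network solvers for high-dimensional partial differential equations differ mainly in the loss that they minimize. The deep Ritz method (DRM) \cite{EY} minimizes the energy. The deep Galerkin method (DGM) \cite{SS} and physics-informed neural networks \cite{RPK} minimize the squared residual. The mixed residual method (MIM) \cite{MIM}, also known as deep first-order system least squares \cite{CCLL}, treats the gradient as a second unknown and minimizes the squared residual of the resulting system. A final layer can then impose Dirichlet, Neumann and Robin conditions exactly \cite{LWDC}. In most experiments of \cite{MIM,LWDC}, MIM is the most accurate of the methods tested.

The error analyses of MIM in \cite{LTYZ,BB,GFSD,OPS} assume that the loss has been minimized. Gu, Fang, Sun and Du \cite{GFSD} compare MIM with other methods under this assumption. For Neumann and Robin conditions their bound is the same as the one known for DRM, and it needs a solution in $H^3$ and a slowly varying coefficient. They suggest that the observed advantage of MIM lies in the optimization error, which they leave open.

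Several other works bear on this question. Error bounds that include training are available for DRM \cite{JLWYZ} and for kernel models with noisy data \cite{LBY}. Song, Park and Kang \cite{SPK} show that splitting a high-order equation lowers a sufficient width for convergence of gradient flow. Closest to our comparison with DRM, Herrera et al.\ \cite{RUNN} show that gradient noise vanishes with the residual in strong formulations and persists in weak ones, and Duque et al.\ \cite{Duque} observe that first-order least squares trains stably with fewer points than DRM. Esteve-Yag\"ue, Tsai and Osher \cite{ETO} exhibit spurious critical points and biased sampled gradients for residual losses. We know of no earlier theorem that separates the training cost of MIM superpolynomially from the costs of both DRM and DGM.

In this article we prove such a theorem. It rests on three facts.
(i) With the right weight, the mean gradient that MIM applies to the solution network is exactly the Ritz gradient, whatever the flux network does. This is the differentiated form of the error equality of Prager and Synge \cite{PS} and Anjam and Pauly \cite{AP}.
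(ii) The flux acts as a control variate, so the gradient noise decreases as the flux is learned. We use this through standard recursions for stochastic gradient descent (SGD) \cite{NSW,CG}.
(iii) Squaring a residual with an unresolved coefficient adds a variance term to the loss. This is the double sampling effect of reinforcement learning \cite{Baird}. We choose sources for which this term cancels the information about the solution exactly. We then hide the frequency of the coefficient, as in lower bounds for learning periodic functions \cite{Shamir}.

\subsection{Results and Comparisons}

We consider $-\Delta u+\omega u=f$ with boundary datum $g$ and exact solution $u_e$. Norms use the uniform probability measure: $\|\cdot\|$ is the $L^2$ norm and $\|\cdot\|_E$ is the energy norm. DGM may multiply its squared residual by any fixed positive continuous weight $W(\omega)$. A $\tau$-oracle returns an integral with an error of at most $\tau$ times the root mean square of its integrand, which is the usual error bound for Monte Carlo with $\tau^{-2}$ points. Section~\ref{sec:method} gives the precise definitions.

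\begin{theorem}\label{thm:main}
Fix one of the three boundary conditions and a weight $W$. There is a constant $C$ such that, for all $d\ge2$ and $\epsilon\in(0,1]$, there is a family $\cF$ of problems on the unit ball of $\R^d$, with
\[
g=0,\qquad 1\le\omega\le3,\qquad \|\omega\|_{C^2}+\|f\|_{C^2}\le d^C,
\]
for which the computed solution $\hat u$ has the following properties.

\smallskip\noindent
{\rm(A) Same network and optimizer.} There is one $\tanh$ network with at most $d^C$ parameters whose output layer, trained by SGD from zero in a fixed basis, satisfies:
\begin{itemize}
\item[(A1)] MIM gives $\E\|\hat u-u_e\|_E^2\le\epsilon^2/100$ on every problem, after at most $d^C\log(2/\epsilon)$ steps with one sample each.
\item[(A2)] DRM with $N$ samples and any stable schedule gives $\E\|\hat u-u_e\|_E^2\ge d^{-C}/N$ on every problem.
\item[(A3)] DGM with any stable schedule of at most $d^d$ steps gives $\E\|\hat u-u_e\|^2\ge\epsilon^2$ on some problem.
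\end{itemize}

\noindent
{\rm(B) Training all layers.} MIM also attains the accuracy in {\rm(A1)} when all layers of a randomly initialized two-layer $\tanh$ network are trained by projected SGD. The width and the number of steps are at most $(d/\epsilon)^C$.

\smallskip\noindent
{\rm(C) Arbitrary networks and optimizers.}
\begin{itemize}
\item[(C1)] Statements {\rm(A1)} and {\rm(B)} hold with any $\tau$-oracle in place of sampling, for $\tau\le d^{-C}$ and $\tau\le(\epsilon/d)^C$ respectively.
\item[(C2)] Let DRM use any network with a trainable affine skip connection and $\|\partial_\theta u\|\le G$. If $\tau\ge d^CG\epsilon$, there is a $\tau$-oracle for the gradient such that every algorithm, with any number of calls, has $\|\hat u-u_e\|\ge\epsilon$ with probability at least $1/2$ on some problem.
\item[(C3)] If $\tau\ge d^{-d}$, there is a $\tau$-oracle for the DGM loss and its derivatives such that every algorithm making at most $d^d$ queries, at arbitrary trial functions, has $\|\hat u-u_e\|\ge\epsilon$ with probability at least $1/3$ on some problem.
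\end{itemize}
\end{theorem}

For $\epsilon=2^{-d}$, MIM therefore has polynomial cost and both other methods have exponential cost. The separation from DGM already holds for $\epsilon=1$. It is not caused by approximation: each problem has a network of size $d^C$ that satisfies the boundary condition and has residual below $\epsilon/20$ at every point (Section~\ref{sec:app}).

The separation from DRM does not need special data.

\begin{theorem}\label{thm:analytic}
Fix $d\ge2$ and one of the three boundary conditions on the unit ball, with $g=0$. Let $\omega>0$ and $f$ be real analytic on the closed ball, with $f/\omega$ nonconstant. There are $c,C>0$ with the following property. For every small $\epsilon$ there is a $\tanh$ network of size at most $(\log\frac1\epsilon)^C$ whose output layer, trained by SGD from zero in a fixed basis, reaches $\E\|\hat u-u_e\|_E^2\le\epsilon^2$ with $(\log\frac1\epsilon)^C$ samples under MIM. Under DRM, every stable schedule needs at least $c\epsilon^{-2}$ samples.
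\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Training & Setting & Cost for accuracy $\epsilon$\\
\midrule
MIM \cite{GFSD} & assumed & $u_e\in H^3$, $\nabla\omega$ small & $\le C(d)\,\epsilon^{-Cd\log(d+1)}$\\
MIM (this paper) & analyzed & family $\cF$ & $\le d^C\log(2/\epsilon)$\\
DRM (this paper) & analyzed & family $\cF$ & $\ge d^{-C}\epsilon^{-2}$\\
DGM (this paper) & analyzed & family $\cF$ & $\ge d^d$\\
\bottomrule
\end{tabular}
\caption{Earlier work and our results. Each row covers Dirichlet, Neumann and Robin conditions. The cost is the number of samples, or of steps in the last row.}
\label{tab}
\end{table}

Table~\ref{tab} confirms the suggestion of \cite{GFSD}: the methods separate once training is counted, also for Neumann and Robin conditions. The upper bounds follow from Theorems~\ref{thm:linear} and~\ref{thm:all}, which hold for general data and domains. They need neither $H^3$ regularity nor a bound on $\nabla\omega$.

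Section~\ref{sec:method} describes the networks and the three methods. Section~\ref{sec:main} gives the error decomposition, constructs $\cF$ and deduces the main results from four estimates. Section~\ref{sec:opt} proves those estimates, and Section~\ref{sec:concl} discusses their scope.

\section{Neural Network and Mixed Residual Method}\label{sec:method}

Let $\Omega$ be a smooth domain contained in the unit ball of $\R^d$, with outer normal $\nu$. We write
\[
\av{h}=\frac1{|\Omega|}\int_\Omega h,\qquad \|h\|^2=\av{|h|^2},\qquad \sd h=\|h-\av h\|.
\]
The problem is
\begin{equation}\label{pde}
Lu:=-\Delta u+\omega u=f\ \text{ in }\Omega,\qquad
u=g\ \text{ or }\ \partial_\nu u+\alpha u=g\ \text{ on }\partial\Omega .
\end{equation}
Here $\alpha>0$ is a constant in the Robin case, and we put $\alpha=0$ in the other two cases.

\begin{assumption}\label{ass}
We have $f\in L^2(\Omega)$ and $\omega\in L^\infty(\Omega)$ with $\omega\ge c_\omega>0$, and $g$ is the trace of a given $\tilde g\in H^1(\Omega)$.
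\end{assumption}

The weak solution $u_e$ then has flux $p_e=\nabla u_e\in H(\dv;\Omega)$. We use the Hilbert norms
\[
\|v\|_E^2=\av{|\nabla v|^2+\omega v^2}+\frac{\alpha}{|\Omega|}\int_{\partial\Omega}v^2,\qquad
\|q\|_D^2=\av{|q|^2+\omega^{-1}(\dv q)^2}.
\]
The space of polynomials of degree at most $r$ is $\cP_r$.

\subsection{Neural Network with modified layer}

The network has outputs $y_0(x;\theta)\in\R$ and $y'(x;\vartheta)\in\R^d$, with disjoint sets of trainable parameters. Let $n$ be a smooth extension of $\nu$. The modified layer is
\begin{equation}\label{layer}
u=u_g+v,\quad v=\phi y_0,\qquad\qquad p=p_g+q-\alpha vn,\quad q=\Pi y'.
\end{equation}
In the Dirichlet case, $u_g=\tilde g$, $p_g=0$, $\Pi=I$, and $\phi$ is smooth, positive in $\Omega$ and zero on $\partial\Omega$. In the other cases, $u_g=0$, $p_g=\tilde gn$, $\Pi=I-nn^T$ and $\phi=1$. Thus $u=g$, or $p\cdot\nu+\alpha u=g$, holds exactly on $\partial\Omega$. On the unit ball we take $n=x$, and in the Dirichlet case $\phi=\chi$, where
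\[
\chi(x)=1-|x|^2 .
\]
We fix $\kappa\ge1$ such that $\|\alpha vn\|_D^2\le\kappa\|v\|_E^2$ for all $v$. We also put $\varphi_i=\partial_{\theta_i}v$, $\psi_j=\partial_{\vartheta_j}q$ and
\[
K=1+\operatorname*{ess\,sup}_\Omega\Big[\sum_i\big(|\nabla\varphi_i|^2+\omega\varphi_i^2\big)+\sum_j\big(|\psi_j|^2+\omega^{-1}(\dv\psi_j)^2\big)\Big].
\]
The activation is $\rho=\tanh$. We consider two kinds of training.

\emph{Output layer.} The hidden layers are arbitrary and frozen, so that $v=v_\theta=\sum\theta_i\varphi_i$ and $q=q_\vartheta=\sum\vartheta_j\psi_j$. The choice of the two bases amounts to a fixed preconditioner. We scale them so that, for some $\Lambda$,
\begin{equation}\label{normal}
|\theta|^2\le\|v_\theta\|_E^2\le\Lambda|\theta|^2,\qquad |\vartheta|^2\le\|q_\vartheta\|_D^2 .
\end{equation}

\emph{All layers.} Each of the $d+1$ outputs is a separate network
\begin{equation}\label{twolayer}
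m^{-1/2}\sum_{j=1}^m a_j\rho(w_j\cdot x+b_j),\qquad m\text{ even}.
\end{equation}
For $j\le m/2$ we start from $a_j=1$ and $w_j=\lambda_j\zeta_j$. The variables $\lambda_j,\zeta_j,b_j$ are independent and uniform on $[0,1]$, $[-1,1]^d$ and $[-1,1]$. Neuron $j+m/2$ is a copy with outer weight $-1$, so the initial output is zero. After each step, the parameters of each network are projected onto the Euclidean ball of radius $B_\theta$ about their initial value. The output $\hat u$ is a uniformly chosen iterate among $u_0,\dots,u_{T-1}$.

\subsection{Mixed Residual Method}

With $r_1=\nabla u-p$ and $r_0=\omega u-\dv p-f$, the loss is
\begin{equation}\label{loss}
\cL(u,p)=\av{\ell},\qquad \ell=|r_1|^2+\omega^{-1}r_0^2 .
\end{equation}
This is the density of \cite{GFSD} divided by $\omega$, so for constant $\omega$ the two losses are proportional. Define
\[
\Gamma^u[\varphi]=r_1\cdot\nabla\varphi+r_0\varphi,\qquad
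\Gamma^p[\psi]=-r_1\cdot\psi-\omega^{-1}r_0\dv\psi .
\]
The sampled gradient is the vector $\Gamma=(\Gamma^u[\varphi_i],\Gamma^p[\psi_j])_{i,j}$. For Dirichlet and Neumann conditions it is the parameter gradient of $\ell/2$. For Robin conditions, the term $\alpha vn$ in \eqref{layer} is held fixed when differentiating in the parameters.

One step subtracts $\eta\widehat\Gamma$ from $(\theta,\vartheta)$. In SGD, $\widehat\Gamma=\Gamma(X)$ for a fresh uniform point $X\in\Omega$. A \emph{$\tau$-oracle}, given a scalar or vector integrand $I$, returns some value within $\tau\|I\|$ of $\av I$. This is a scale-free form of the statistical query model \cite{Kearns}. For $\tau\le1$, and with $\tau=0$ in the case of SGD, both choices satisfy
\begin{equation}\label{estimator}
|\E_t\widehat\Gamma-\av\Gamma|\le\tau\|\Gamma\|,\qquad \E_t|\widehat\Gamma|^2\le4\|\Gamma\|^2 ,
\end{equation}
where $\E_t$ is expectation given the past.

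DRM and DGM use only $u$, with the same layer \eqref{layer}. Their densities are $\frac12|\nabla u|^2+\frac12\omega u^2-fu$ and $\frac12W(\omega)(Lu-f)^2$. Their sampled gradients have the entries
\[
\Gamma^R[\varphi_i]=\nabla u\cdot\nabla\varphi_i+(\omega u-f)\varphi_i,\qquad
W(\omega)(Lu-f)L\varphi_i .
\]
DRM adds the natural boundary term of the energy. DGM may add any convex quadratic boundary penalty that does not involve $\omega$ or $f$. We let both methods evaluate boundary terms exactly and at no cost.

For output layer training these two losses have constant Hessians $H$. A \emph{stable schedule} consists of deterministic step sizes $0\le\eta_t\le\min\{1,1/\|H\|_{\rm op}\}$, deterministic batch sizes, and a deterministic convex combination of the iterates as output. The total number of samples is $N\ge1$.

Finally, a \emph{DGM query} submits to the oracle the integrand
\begin{equation}\label{query}
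W(\omega)\,(Lv-jf)(Lv'-j'f),\qquad v,v'\in C^2(\overline\Omega),\quad j,j'\in\{0,1\}.
\end{equation}
For any architecture, the loss value and each entry of its gradient or Gauss--Newton matrix is one query. Each Hessian entry is a sum of two. Algorithms in part (C) may be adaptive and randomized. They know the family $\cF$, and learn about its unknown member only from the oracle.

\section{Proof of Main Result}\label{sec:main}

\subsection{Error Decomposition}

\begin{proposition}\label{prop}
Let $(u,p)$ have the form \eqref{layer}, and put $\bar u=u-u_e$, $\bar p=p-p_e$. For all $\varphi\in\phi\,C^1(\overline\Omega)$ and $\psi\in\Pi\,C^1(\overline\Omega)^d$,
\begin{equation}\label{mean}
\av{\Gamma^u[\varphi]}=(\bar u,\varphi)_E,\qquad \av{\Gamma^p[\psi]}=(\bar p,\psi)_D .
\end{equation}
Moreover,
\begin{equation}\label{noise}
\|\bar u\|_E^2+\|\bar p\|_D^2\le\cL\le2\|\bar u\|_E^2+\|\bar p\|_D^2,\qquad \|\Gamma\|^2\le K\cL .
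\end{equation}
\end{proposition}

\begin{proof}
Since $r_1=\nabla\bar u-\bar p$ and $r_0=\omega\bar u-\dv\bar p$,
\begin{align*}
\Gamma^u[\varphi]&=\nabla\bar u\cdot\nabla\varphi+\omega\bar u\varphi-\dv(\varphi\bar p),\\
\Gamma^p[\psi]&=\bar p\cdot\psi+\omega^{-1}\dv\bar p\,\dv\psi-\dv(\bar u\psi),\\
\ell&=|\nabla\bar u|^2+\omega\bar u^2+|\bar p|^2+\omega^{-1}(\dv\bar p)^2-2\dv(\bar u\bar p).
\end{align*}
On $\partial\Omega$ we have $\bar u=\varphi=0$ in the Dirichlet case. In the other cases, $\bar p\cdot\nu=-\alpha\bar u$ and $\psi\cdot\nu=0$. Green's formula gives \eqref{mean} and
\[
\cL=\|\bar u\|_E^2+\|\bar p\|_D^2+\frac\alpha{|\Omega|}\int_{\partial\Omega}\bar u^2 .
\]
The Cauchy--Schwarz inequality gives $|\Gamma|^2\le K\ell$ pointwise.
\end{proof}

The quantity $(\bar u,\varphi)_E$ is the derivative of the Ritz energy, and it does not involve $p$. With exact integration, MIM and DRM therefore move the solution network along the same trajectory, for every architecture. Only their noise differs.

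\subsection{Approximation Error}\label{sec:app}

In this subsection $\Omega$ is the unit ball and $d\ge2$. In an expression $d^{C}$, the exponent depends only on $\alpha$ and $W$ and may change from line to line.

\begin{lemma}\label{lem:poly}
If $P\in\cP_{12}$ has coefficient vector of Euclidean norm $|P|$, then
\[
d^{-C}|P|\le\|\chi P\|\le\|P\|_{C^2(\overline\Omega)}\le d^C|P| .
\]
\end{lemma}

\begin{proof}
Only the first inequality needs proof. The ball of radius $1-1/d$ has relative volume at least $1/4$, and $\chi\ge1/d$ on it. Hence $\av{\chi^{13}}\ge d^{-13}/4$. For $|\gamma|=\deg P$, integration by parts gives
\[
\gamma!\,|P_\gamma|\,\av{\chi^{13}}=|\av{P\,\partial^\gamma\chi^{13}}|\le C\|\chi P\| .
\]
Subtract the part of highest degree and repeat, at most thirteen times.
\end{proof}

The next fact is classical \cite{Mhaskar}.

\begin{lemma}\label{lem:tanh}
There are $b\in\R$ and linear maps $P\mapsto P^h$ from $\cP_r$ into the span of the $\binom{d+r}{r}$ neurons $\rho(b+h\gamma\cdot x)$, $\gamma\in\mathbb N_0^d$, $|\gamma|\le r$, such that $P^h\to P$ in $C^2$ on bounded sets as $h\to0$.
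\end{lemma}

\begin{proof}
Choose $b$ with $\rho^{(j)}(b)\ne0$ for $j\le r$. Then
$\partial_w^\gamma\rho(b+w\cdot x)|_{w=0}=\rho^{(|\gamma|)}(b)\,x^\gamma$.
Replace this derivative by the forward difference quotient of step $h$.
\end{proof}

We now construct $\cF$. Let $k$ be a large integer and set
\[
\Xi=\{0\}\times\pi\{k+1,\dots,2k\}^{d-1},\qquad M=k^{d-1}d^{-d/2}.
\]
For $\xi\in\Xi$ and $s\in[0,2\pi]$ put
\[
c(x)=\cos(\xi\cdot x+s),\qquad \omega=2+c,\qquad L_0=-\Delta+2,
\]
so that $L=L_0+c$. Let $\mu_j=\frac1{2\pi}\int_0^{2\pi}W(2+\cos t)\cos^jt\,dt$. Define the polynomials
\begin{gather*}
u_\circ=A_1x_1\chi^2,\qquad U=A_2\chi^6,\qquad z_0=(\mu_1L_0+\mu_2)U,\\
F_0=L_0z_0,\qquad F_1=-(\mu_0L_0+\mu_1)L_0U,
\end{gather*}
with $A_1,A_2>0$ chosen so that $\|u_\circ\|=1$ and $\|z_0\|=2$.

As a polynomial in $\chi$, the function $(\mu_1L_0+\mu_2)\chi^6$ has $\chi^4$-coefficient $-120\mu_1$. If $\mu_1=0$ it equals $\mu_2\chi^6$, and $\mu_2>0$. Restricting to the $x_1$-axis shows that its coefficient vector is bounded away from zero, uniformly in $d$. By Lemma~\ref{lem:poly}, $A_1,A_2\le d^C$. All five polynomials therefore have coefficients at most $d^C$. They are independent of $k$, $\xi$ and $s$, and they are divisible by $\chi^2$.

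The family $\cF$ consists of the problems with $g=0$ and
\begin{equation}\label{family}
\omega=2+c,\qquad f=Lu_\circ\pm\epsilon F,\qquad F=F_0+F_1c .
\end{equation}
Their solutions are $u_e=u_\circ\pm\epsilon z_e$, where $Lz_e=F$ with the homogeneous boundary condition. We write $[I]$ for the average over $s$ of an expression $I$, at fixed $x$.

\begin{lemma}\label{lem:family}
{\rm(a)} For every $v\in C^2(\overline\Omega)$ we have $\av{[W(\omega)F\,Lv]}=0$.

{\rm(b)} If $k\ge d^C$, then $\|z_e-z_0\|_E\le1/40$. In particular, the solutions for the two signs are at least $3\epsilon$ apart in $L^2$.
\end{lemma}

\begin{proof}
(a) With $Z=L_0U$,
\begin{align*}
[W(\omega)F\,Lv]&=(\mu_0F_0+\mu_1F_1)L_0v+(\mu_1F_0+\mu_2F_1)v\\
&=(\mu_0\mu_2-\mu_1^2)\,(Z\,L_0v-v\,L_0Z).
\end{align*}
Both $Z$ and $\nabla Z$ vanish on $\partial\Omega$, so the integral is zero.

(b) Put $P=F_1-z_0$ and $z_1=z_0+|\xi|^{-2}Pc$. Then $z_1$ and $\nabla z_1$ vanish on $\partial\Omega$, and
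\[
Lz_1-F=|\xi|^{-2}\big(2\sin(\xi\cdot x+s)\,\xi\cdot\nabla P+c\,LP\big).
\]
As $|\xi|\ge k$, we get $\|Lz_1-F\|_{L^\infty}+\|z_1-z_0\|_E\le d^C/k$. Since $\omega\ge1$, the energy estimate gives $\|z_1-z_e\|_E\le\|Lz_1-F\|$. Take $k$ so large that $d^C/k\le1/40$.
\end{proof}

The function $u_\circ\pm\epsilon z_1$ has residual at most $\epsilon/40$ everywhere. It equals $\chi^2(P_1+\epsilon P_2c)$ with $P_1,P_2\in\cP_8$. When $k$ is a power of $d$, we may replace $c$ by a Taylor polynomial of degree $d^C$ in the single variable $\xi\cdot x$. Apply Lemma~\ref{lem:tanh} to this polynomial, to $P_1$ and $P_2$, and to the product. This gives a network of size $d^C$ which, multiplied by $\chi^2$, has residual below $\epsilon/20$, as claimed in the introduction.

\subsection{Optimization Error and Convergence Rate}

For output layer training, let $\theta^*$ minimize $\|u-u_e\|_E$. With $\theta=\theta^*$ fixed, let $\vartheta^*$ minimize $\|p-p_e\|_D$. Denote the two minimal errors by $a_u$ and $a_p$, and put $R^2=|\theta_0-\theta^*|^2+|\vartheta_0-\vartheta^*|^2$.

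\begin{theorem}\label{thm:linear}
Under Assumption~\ref{ass} and \eqref{normal}, let $\eta+\tau^2\le1/(160\kappa K)$. After $T$ steps of MIM,
\[
\E\|u_T-u_e\|_E^2\le a_u^2+96\Lambda K(\eta+\tau^2)(a_u^2+a_p^2)+\Lambda R^2e^{-\eta T/4}.
\]
\end{theorem}

The three terms are the approximation, statistical and optimization errors. The first has constant one. In SGD the flux error appears only multiplied by the step size.

\begin{theorem}\label{thm:all}
For each $r$ there is $C_r$ with the following property. Under Assumption~\ref{ass}, let $B\ge2$ bound $d$, $1/\epsilon$, $\alpha$, $1/c_\omega$, $\|\omega\|_{L^\infty}$, $\|f\|$, $\|\tilde g\|_{H^1}$, $\|\phi\|_{C^1}$ and $\|n\|_{C^1}$. There are $m,T,B_\theta,1/\eta\le B^{C_r}$, depending only on $B$ and $r$, such that training all layers of \eqref{twolayer} by MIM with $\tau\le B^{-C_r}$ gives
\[
\E\|\hat u-u_e\|_E^2\le\min_{P\in\cP_r,\ |P|\le B}\|u_g+\phi P-u_e\|_E^2+\epsilon^2 .
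\]
\end{theorem}

\begin{theorem}\label{thm:drm}
Under Assumption~\ref{ass} and \eqref{normal}, let $\sigma^2=\inf_\theta\sum_i(\sd\Gamma^R[\varphi_i])^2$. Every stable schedule for DRM satisfies
\[
\E\|\hat u-u_e\|_E^2\ge\frac12\min\Big\{|\theta_0-\theta^*|^2,\ \frac{\sigma^2}{\Lambda^2N}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:dgm}
Let $k$ be as in Lemma~\ref{lem:family}{\rm(b)}, and let $w=\max_{[1,3]}W/\min_{[1,3]}W$. Draw $\xi$, $s$ and the sign in \eqref{family} uniformly and independently. There is a $\tau$-oracle such that every algorithm making at most $Q$ DGM queries satisfies
\[
\mathbb P\big(\|\hat u-u_e\|\ge\epsilon\big)\ge\frac12-9Q\Big(\frac{w^2}{M\tau^2}\Big)^{1/9}.
\]
\end{theorem}

These theorems are proved in Section~\ref{sec:opt}, along with Lemmas~\ref{lem:ritz} and~\ref{lem:hide}. We now deduce the main results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
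We take $k=d^{C_0}$. The bounds $d^{\pm C}$ below do not depend on $k$, so the integer $C_0$ can be fixed last. The stated bounds on $\omega$ and $f$ then follow from \eqref{family}.

\emph{The network.} First use the polynomial features $\phi x^\gamma$ and $x^\gamma\Pi e_i$ with $|\gamma|\le12$, multiplied by a common factor $d^C$. We have $\phi\ge\chi$ and $|\Pi y'|\ge\chi|y'|$. Lemma~\ref{lem:poly} therefore gives \eqref{normal}, with $\Lambda,K,\kappa\le d^C$.

Write $v^*=v_{\theta^*}$. The functions $v^*$ and $q_{\vartheta^*}$ are the orthogonal projections of $u_e$ and of $p_e+\alpha v^*x$. Since $\|f\|\le d^C$, this gives $R\le d^C$. The span contains $u_\circ\pm\epsilon z_0$, so $a_u\le\epsilon/40$.

The field $q_\circ=\nabla u_\circ+\alpha u_\circ x$ is divisible by $\chi$. It lies in the span of the flux features, because
\begin{equation}\label{invert}
(I-xx^T)\big(q+x\,(x\cdot q)/\chi\big)=q\qquad\text{for every }q .
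\end{equation}
Also $\|v^*-u_\circ\|_E\le\epsilon\|z_e\|_E$ and $\Delta z_e=\omega z_e-F$. Taking $q=q_\circ$ gives
\[
a_p\le\epsilon\|\nabla z_e\|_D+\sqrt\kappa\,\|v^*-u_\circ\|_E\le d^C\epsilon .
\]

For $\varphi$ in the span, \eqref{normal} and the Cauchy--Schwarz inequality give
\begin{equation}\label{direction}
(\sd\Gamma^R[\varphi])^2\le\|\varphi\|_E^2\sum_i(\sd\Gamma^R[\varphi_i])^2 .
\end{equation}
Hence $\sigma\ge d^{-C}$ by Lemma~\ref{lem:ritz}.

Now replace $x^\gamma$ by $(x^\gamma)^h$ from Lemma~\ref{lem:tanh}. All the quantities above depend continuously on the features in $C^2$, uniformly over the compact family $\cF$. For $\sigma$, note that $\sigma^2$ is the minimum of a quadratic polynomial in $\theta$. Its leading form is positive definite, by Lemma~\ref{lem:ritz}(a) with $f=0$. For small $h$, after doubling the features, all the bounds persist, now with $a_u\le\epsilon/20$.

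\emph{Proof of (A1), (B) and (C1).} In Theorem~\ref{thm:linear} take $\eta=d^{-C}$ and $\tau\le d^{-C}$, so that the second term is at most $\epsilon^2/400$. The third term is at most $\epsilon^2/400$ after $d^{C}\log(2/\epsilon)$ steps. For (B), apply Theorem~\ref{thm:all} with $r=12$, accuracy $\epsilon/20$ and $\phi P=u_\circ\pm\epsilon z_0$.

\emph{Proof of (A2).} In the variable $x_1$, the function $u_\circ$ is odd and $z_e$ is even. So $\|u_e\|\ge1$, and $|\theta^*|\ge(1-a_u)/\sqrt\Lambda\ge d^{-C}$. Apply Theorem~\ref{thm:drm}.

\emph{Proof of (A3).} Let $\beta_i=\av{W(\omega)F\,L\varphi_i}$. By Lemma~\ref{lem:family}(a) and \eqref{second}, the mean of $|\beta|^2$ over $(\xi,s)$ is at most $d^C/M$. Fix $(\xi,s)$ with $|\beta|^2\le d^C/M$.

The gradient is affine in $\theta$, so the mean iterates follow exact gradient descent. Their difference $D_t$ between the two signs satisfies
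\[
D_0=0,\qquad D_{t+1}=(I-\eta_tH)D_t+2\epsilon\eta_t\beta .
\]
Stability gives $|D_t|\le2\epsilon t|\beta|$. The two mean outputs thus differ in $L^2$ by at most $\epsilon\,d^{C}d^dM^{-1/2}$, which is at most $\epsilon$ for large $C_0$. The two solutions are at least $3\epsilon$ apart. For one sign, therefore, $\|\E\hat u-u_e\|\ge\epsilon$, and Jensen's inequality applies.

\emph{Proof of (C2).} The oracle returns the exact gradient for the source $Lu_\circ$. Its error is at most $\epsilon\|F\|G\le d^CG\epsilon$. The skip connection supplies the directions $\phi$ and $\phi x_i$. By Lemma~\ref{lem:ritz}, the sampled gradient then has root mean square at least $d^{-C}$ at every parameter value. So the answer is admissible when $\tau\ge d^CG\epsilon$. It does not depend on the sign, and no output is within $\epsilon$ of both solutions.

\emph{Proof of (C3).} For large $C_0$ we have $M\ge54^9w^2d^{11d}$. Apply Theorem~\ref{thm:dgm}.
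\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Constants may now depend on $d$ and on the data. We use three classical facts. A regular elliptic problem with analytic data and boundary has a solution that is analytic up to the boundary \cite[Ch.~8]{LM}. A function analytic on the closed ball is within $Ce^{-cr}$ of $\cP_r$ in $C^1$ \cite{BG}. Markov's inequality implies $\|P\|_{L^\infty}\le Cr^d\|P\|$ on $\cP_r$.

Take bases of $\phi\cP_r$ and $\Pi\cP_r^d$ that are orthonormal in $H^1$ and $H(\dv)$, multiplied by a constant. Then \eqref{normal} holds with $\Lambda,R\le C$ and $K\le Cr^C$.

Put $q_e=p_e+\alpha u_ex$. In the Neumann and Robin cases $x\cdot q_e$ vanishes on the sphere, and in the Dirichlet case $u_e$ does. By \eqref{invert}, both $u_e/\phi$ and $\Pi^{-1}q_e$ are analytic on the closed ball. Hence $a_u+a_p\le Ce^{-cr}$. Take $r=\lceil C\log\frac1\epsilon\rceil$ and $\eta=1/(160\kappa K)$. Theorem~\ref{thm:linear} gives the bound for MIM.

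Choose a smaller concentric ball on which $f/\omega$ is nonconstant. Poincar\'e's inequality there shows that
\[
\inf_{u\in H^1}\big(\|\phi\nabla u\|+\|\phi^2(\omega u-f)\|\big)>0 .
\]
By Lemma~\ref{lem:ritz}(a) and \eqref{direction}, $\sigma\ge c$ for all $r\ge2$. Since $u_e\ne0$, also $|\theta^*|\ge c$ for large $r$. Theorem~\ref{thm:drm} gives the bound for DRM. We pass to $\tanh$ features as in the previous proof.
\end{proof}

\section{Derivation of Optimization Error}\label{sec:opt}

\subsection{Upper Bounds for the Mixed Residual Method}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Put $e_t=\theta_t-\theta^*$ and $e_t'=\vartheta_t-\vartheta^*$, and
\[
E_u=\|v_{e_t}\|_E^2,\qquad E_p=\|q_{e'_t}\|_D^2,\qquad a^2=a_u^2+a_p^2 .
\]
Let $(u^*,p^*)$ be the pair with parameters $(\theta^*,\vartheta^*)$. Then
\[
\bar u=(u^*-u_e)+v_{e_t},\qquad \bar p=(p^*-p_e)+q_{e'_t}-\alpha v_{e_t}n .
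\]
In each formula, the first term is orthogonal to the corresponding features. So \eqref{mean} gives, for the two blocks of the mean gradient,
\[
\av{\Gamma^u}\cdot e_t=E_u,\qquad
\av{\Gamma^p}\cdot e_t'=(q_{e'_t}-\alpha v_{e_t}n,\,q_{e'_t})_D\ge\tfrac12E_p-\tfrac\kappa2E_u .
\]
Moreover, by \eqref{noise},
\begin{equation}\label{Lbound}
\cL\le2(E_u+a_u^2)+3(a_p^2+E_p+\kappa E_u)\le5(\kappa E_u+E_p)+3a^2 .
\end{equation}

Let $\delta=4K(\eta+\tau^2)$. Expand the squares and use \eqref{estimator}, \eqref{normal}, $\|\Gamma\|^2\le K\cL$ and the inequality $2\tau\|\Gamma\||e|\le\frac12|e|^2+2\tau^2\|\Gamma\|^2$. This gives
\begin{align*}
\E_t|e_{t+1}|^2&\le|e_t|^2-\tfrac32\eta E_u+\eta\delta\cL,\\
\E_t|e'_{t+1}|^2&\le|e'_t|^2-\tfrac12\eta E_p+\eta\kappa E_u+\eta\delta\cL .
\end{align*}
Put $V_t=\kappa|e_t|^2+|e_t'|^2$, so that $V_t\le\kappa E_u+E_p$. By hypothesis $10\kappa\delta\le1/4$. With \eqref{Lbound} we obtain
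\[
\E_tV_{t+1}\le V_t-\tfrac\eta2(\kappa E_u+E_p)+2\kappa\eta\delta\cL
\le(1-\tfrac\eta4)V_t+6\kappa\eta\delta a^2 .
\]
Therefore $\E V_T\le\kappa R^2e^{-\eta T/4}+24\kappa\delta a^2$. Finally,
\[
\|u_T-u_e\|_E^2=a_u^2+\|v_{e_T}\|_E^2\le a_u^2+\Lambda V_T/\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Exponents now depend only on $r$. In the Robin case, $|\Omega|^{-1}\int_{\partial\Omega}v^2=\av{\dv(v^2n)}$. In all cases, then, $\|\phi y_0\|_E\le B^C\|y_0\|_{C^1}$. Applying \eqref{noise} to the zero network gives $\|u_g-u_e\|_E\le B^C$. Fix $P\in\cP_r$ with $|P|\le B$ and put $u_P=u_g+\phi P$.

\emph{Step 1: a nearby network close to $u_P$.} We use Legendre polynomials, as in \cite{YS}. For $|\gamma|=j\le r$, let $\mathsf L_\gamma(\zeta)$ be the product of the Legendre polynomials of degrees $\gamma_i$ in $\zeta_i$. Then $|\mathsf L_\gamma|\le1$. By orthogonality, $\E[\mathsf L_\gamma(\zeta)(\zeta\cdot x)^i]$ vanishes for $i<j$ and is a positive multiple of $x^\gamma$ for $i=j$. Taylor's formula gives
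\[
\E_{\zeta,b}\big[\mathsf L_\gamma(\zeta)\rho^{(j)}(b)\,\rho(b+\lambda\zeta\cdot x)\big]
=c_\gamma\lambda^jx^\gamma+O(d^C\lambda^{j+1})\quad\text{in }C^1(\overline\Omega).
\]
The constant $c_\gamma>0$ depends only on the nonzero entries of $\gamma$, so it is bounded below in terms of $r$.

Let $h\le1/2$. Multiply by $P_\gamma c_\gamma^{-1}h^{-1}\lambda^{-j}$, integrate over $\lambda\in[h,2h]$ and sum over $\gamma$. We obtain a function $A(\lambda,\zeta,b)$ with
\[
|A|\le B^Ch^{-r-1}=:B_\theta,\qquad
\big\|\E[A\,\rho(b+\lambda\zeta\cdot x)]-P\big\|_{C^1}\le B^Ch .
\]
Let $\theta^*$ be the initial parameter of $y_0$ with $m^{-1/2}A(\lambda_j,\zeta_j,b_j)$ added to each $a_j$. Then $|\theta^*-\theta_0|\le B_\theta$, and $y_0(\cdot;\theta^*)$ is an average of $m/2$ independent copies of $A\rho$. The corresponding function $u^*$ satisfies
\begin{equation}\label{compare}
\big(\E\|u^*-u_P\|_E^2\big)^{1/2}\le B^C\big(h+B_\theta m^{-1/2}\big).
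\end{equation}

\emph{Step 2: bounds on the parameter balls.} There $|a_j|\le1+B_\theta$ and $|w_j|\le\sqrt d+B_\theta$. Each term of \eqref{twolayer}, and its $x$-gradient, thus has first and second parameter derivatives bounded by $(BB_\theta)^Cm^{-1/2}$. Distinct terms have disjoint parameters, and the initial output is zero. Consequently $K$, $\cL$ and $\|\Gamma\|$ are at most $(BB_\theta)^C$, and
\[
\big\|\partial_\theta u_t\cdot(\theta_t-\theta^*)-(u_t-u^*)\big\|_E\le(BB_\theta)^Cm^{-1/2}.
\]

\emph{Step 3: descent.} Whatever the current flux is, \eqref{mean} and Step 2 give
\[
2\av{\Gamma^u}\cdot(\theta_t-\theta^*)\ge\|u_t-u_e\|_E^2-\|u^*-u_e\|_E^2-(BB_\theta)^Cm^{-1/2}.
\]
Projection does not increase the distance to $\theta^*$. Expand $|\theta_{t+1}-\theta^*|^2$, use \eqref{estimator} and sum over $t$:
\[
\frac1T\sum_{t<T}\E\|u_t-u_e\|_E^2\le\E\|u^*-u_e\|_E^2+\frac{B_\theta^2}{\eta T}+(BB_\theta)^C\big(m^{-1/2}+\tau+\eta\big).
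\]
Now use \eqref{compare} and $\|u_P-u_e\|_E\le B^C$. First choose $1/h$ as a large power of $B$, which fixes $B_\theta$. Then choose $m$, $1/\eta$ and the lower bound for $1/\tau$ in the same way, and choose $T$ last.
\end{proof}

\subsection{Lower Bound for the Deep Ritz Method}

The first lemma shows that no choice of $u$ removes the noise of DRM.

\begin{lemma}\label{lem:ritz}
Let $\Omega$ be the unit ball and $u\in H^1(\Omega)$. Put
\[
S_1=\max_{P\in\{1,x_i\}}\|\Gamma^R[\phi P]\|,\qquad
S_2=\max_{P\in\{1,x_i,x_i^2\}}\sd\Gamma^R[\phi P],
\]
where $i$ ranges over $1,\dots,d$.

{\rm(a)} We have $S_1\le d^CS_2$ and $\|\phi\nabla u\|+\|\phi^2(\omega u-f)\|\le d^CS_1$.

{\rm(b)} For every problem in $\cF$ we have $S_1,S_2\ge d^{-C}$.
\end{lemma}

\begin{proof}
(a) Write $\Gamma_P=\Gamma^R[\phi P]=P\,\Gamma_1+\phi\nabla u\cdot\nabla P$. Then
\[
\Gamma_{x_i^2}-2x_i\Gamma_{x_i}+x_i^2\Gamma_1=0 .
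\]
So the polynomial $\av{\Gamma_{x_i^2}}-2x_i\av{\Gamma_{x_i}}+x_i^2\av{\Gamma_1}$ has norm at most $4S_2$. By Lemma~\ref{lem:poly} its coefficients are at most $d^CS_2$, which gives $S_1\le d^CS_2$. The second bound follows from
\[
\phi\,\partial_iu=\Gamma_{x_i}-x_i\Gamma_1,\qquad
\phi^2(\omega u-f)=\phi\Gamma_1-\nabla\phi\cdot\phi\nabla u .
\]

(b) Let a superscript $o$ denote the odd part in $x_1$. The functions $\omega$, $F$ and $\phi$ are even in $x_1$, so $f^o=Lu_\circ$. The function $u^o$ has mean zero on every sphere about the origin. Since $\phi$ is radial, Poincar\'e's inequality on these spheres gives $\|\phi u^o\|\le\|\phi\nabla u\|$. Therefore
\[
\|\phi^2Lu_\circ\|\le\|\phi^2(\omega u-f)\|+3\|\phi\nabla u\|\le d^CS_1 .
\]
On the other hand,
\[
1\le\|u_\circ\|_E^2=\av{u_\circ Lu_\circ}\le\|u_\circ/\phi^2\|\,\|\phi^2Lu_\circ\|\le d^C\|\phi^2Lu_\circ\| .\qedhere
\]
\end{proof}

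\begin{proof}[Proof of Theorem~\ref{thm:drm}]
The Hessian $H$ is the Gram matrix of the $\varphi_i$ in the energy product. Let $\lambda_*=\|H\|_{\rm op}\le\Lambda$. The error $e_t=\theta_t-\theta^*$ satisfies
\[
e_{t+1}=(I-\eta_tH)e_t-\eta_t\zeta_t,\qquad \E_t\zeta_t=0,\qquad \E_t|\zeta_t|^2\ge\sigma^2/N_t,
\]
where $N_t$ is the batch size. If the output weights are $\pi_t$, the output error is $\hat e=b(H)e_0-\sum_jb_j(H)\zeta_j$, with
\[
b(\lambda)=\sum_t\pi_t\prod_{i<t}(1-\eta_i\lambda),\qquad
b_j(\lambda)=\eta_j\sum_{t>j}\pi_t\prod_{j<i<t}(1-\eta_i\lambda).
\]
These functions are nonnegative and nonincreasing on $[0,\lambda_*]$. Telescoping gives $\lambda\sum_jb_j(\lambda)=1-b(\lambda)$. The $\zeta_j$ are martingale differences, so by orthogonality and the Cauchy--Schwarz inequality,
\[
\E|\hat e|^2\ge b(\lambda_*)^2|e_0|^2+\sigma^2\sum_j\frac{b_j(\lambda_*)^2}{N_j}
\ge b(\lambda_*)^2|e_0|^2+\big(1-b(\lambda_*)\big)^2\frac{\sigma^2}{\Lambda^2N}.
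\]
Finally, $b^2+(1-b)^2\ge1/2$ and $\|\hat u-u_e\|_E\ge|\hat e|$.
\end{proof}

\subsection{Lower Bound for the Deep Galerkin Method}

The next lemma says that a fixed query almost never distinguishes $\omega$ from its phase average. It assumes nothing about the size or the derivatives of the query.

\begin{lemma}\label{lem:hide}
Let $h_0,h_1,h_2\in L^2(\Omega)$ be real and independent of $(\xi,s)$, and let
\[
I=W(2+c)\,(h_0+h_1c+h_2c^2).
\]
The numbers $A=\av{[I]}$ and $S^2=\av{[I^2]}$ do not depend on $\xi$. For uniform $(\xi,s)$,
\begin{gather}
\E|\av I-A|^2\le S^2/M,\label{second}\\
\mathbb P\big(|\av I-A|>\tau\|I\|\big)\le9\big(w^2/(M\tau^2)\big)^{1/9}.\label{valid}
\end{gather}
\end{lemma}

\begin{proof}
Expand $I=\sum_{j\in\mathbb Z}I_j(x)e^{ij(\xi\cdot x+s)}$, with $I_j$ independent of $(\xi,s)$. Then $A=\av{I_0}$ and $S^2=\sum_j\|I_j\|^2$.

The ball lies in $(-1,1)^d$ and contains a cube of side $2/\sqrt d$. Parseval's identity on the larger cube gives
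\[
\sum_{\zeta\in\pi\mathbb Z^d}|\av{I_je^{i\zeta\cdot x}}|^2=\frac{2^d}{|\Omega|}\|I_j\|^2\le d^{d/2}\|I_j\|^2 .
\]
For fixed $j\ne0$ the vectors $j\xi$, $\xi\in\Xi$, are distinct. Parseval's identity in $s$ now yields
\[
\E|\av I-A|^2=\frac1{|\Xi|}\sum_{j\ne0}\sum_{\xi\in\Xi}|\av{I_je^{ij\xi\cdot x}}|^2\le\frac{S^2}{M},
\]
which is \eqref{second}.

For \eqref{valid} we may assume $S>0$. We must show that $\|I\|$ is rarely much smaller than $S$. Fix $\xi$ and put $J(s)=\|h_0+h_1c+h_2c^2\|^2$. Since $S^2$ is the mean of $\|I\|^2$ over $s$,
\[
\frac{\|I\|^2}{S^2}\ge\frac{J(s)}{w^2\max J}.
\]
The function $J$ is a nonnegative trigonometric polynomial of degree at most four. Thus $J(s)=C\prod_l|e^{is}-z_l|$, with at most eight complex numbers $z_l$. It follows that
\[
\frac{J(s)}{\max J}\ge\prod_l\frac{|e^{is}-z_l|}{1+|z_l|}\ge\prod_l\Big|\sin\frac{s-\arg z_l}2\Big| .
\]
Each factor on the right is below a given $y\in(0,1]$ with probability at most $y$. Hence, for $0<t\le1$,
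\[
\mathbb P\big(\|I\|^2<tS^2/w^2\big)\le8t^{1/8}.
\]
By \eqref{second} and Markov's inequality,
\[
\mathbb P\big(|\av I-A|^2>\tau^2tS^2/w^2\big)\le\frac{w^2}{M\tau^2t}.
\]
Add these two bounds with $t=(w^2/(M\tau^2))^{8/9}$. If this $t$ exceeds one, \eqref{valid} is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dgm}]
Consider a query \eqref{query}, and put $\tilde v=v-ju_\circ$ and $\tilde v'=v'-j'u_\circ$. Its integrand for the two signs is
\[
I_\pm=W(\omega)\,(L\tilde v\mp j\epsilon F)(L\tilde v'\mp j'\epsilon F).
\]
Both parentheses are affine in $c$, with coefficients independent of $(\xi,s)$. So Lemma~\ref{lem:hide} applies to $I_+$ and to $I_-$. Moreover,
\[
I_+-I_-=-2\epsilon\,W(\omega)F\,L(j'\tilde v+j\tilde v').
\]
By Lemma~\ref{lem:family}(a), $\av{[I_+]}=\av{[I_-]}$. This common value $A$ depends only on the query. Let the oracle return $A$ whenever that answer is admissible, and the exact integral otherwise.

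Fix the random seed of the algorithm, and run it with the answer $A$ to every query. This determines at most $Q$ queries and an output $\hat u$, all independent of the problem. By \eqref{valid}, all these answers are admissible for both signs, except on a set of $(\xi,s)$ of probability at most $18Q(w^2/(M\tau^2))^{1/9}$.

Outside that set, induction on the queries shows that the actual run returns $\hat u$ for both signs. By Lemma~\ref{lem:family}(b), its error is at least $\epsilon$ for at least one of them. Averaging over the sign and the seed completes the proof.
\end{proof}

\section{Conclusions and Extensions}\label{sec:concl}

We have bounded the total error of MIM, including training, and shown that MIM can be exponentially cheaper than DRM and DGM at once, for all three boundary conditions. DRM has the correct mean gradient, but its noise persists at the solution. DGM has no noise at the solution, but an unresolved coefficient changes the loss that it sees. For example, with $W=1$ and a fixed source $f$, the phase average of $(Lu-f)^2$ is $(L_0u-f)^2+u^2/2$. MIM has the mean gradient of DRM and the vanishing noise of DGM.

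The scope of these results is as follows.
\begin{itemize}
\item The separation from DGM uses an oscillating coefficient and the weight $1/\omega$ in \eqref{loss}. For constant $\omega$ we separate MIM from DRM only.
\item The logarithmic dependence on $\epsilon$ is proved for training of the output layer. When all layers are trained, our analysis stays near initialization and gives a cost polynomial in $1/\epsilon$. We have not optimized any exponent.
\item Part (A) of Theorem~\ref{thm:main} concerns actual SGD. Part (C) lets the oracle choose its small errors, as is usual for statistical queries. Some restriction of this kind is to be expected, because exact SGD on specially designed networks can emulate general learning algorithms \cite{AS}.
\item The lower bounds do not apply to schemes that inspect the coefficient directly, or to updates that are not gradients of the sampled DRM or DGM loss, such as those of \cite{CJS}.
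\end{itemize}
It remains open whether MIM and DGM can be separated for constant coefficients on convex domains.

\end{document}
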